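\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Stable sheets and three X-ray projections]{Posterior contraction of $\alpha$-stable sheets from three X-ray projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study symmetric $\alpha$-stable sheets on the unit square, $0<\alpha<2$, as priors for X-ray tomography with a fixed finite set of directions, none parallel to an axis. The forward map has an infinite-dimensional kernel. Suppose that the unknown is a finite linear combination of indicators of axis-parallel rectangles inside the square, and that three of the directions are in general position with respect to it, as almost every triple is. We prove that the posterior then contracts to the unknown as the white noise level $n^{-1/2}$ tends to zero. The $L^1$-rate is $n^{-(2-\alpha)/(4+6\alpha)+o(1)}$, and the exponent is exact. Two directions do not suffice, and the Brownian sheet, $\alpha=2$, is inconsistent for any finite number of directions. The proof rests on a comparison between posterior and prior jump intensities which holds for every bounded linear forward map.
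\end{abstract}

\tableofcontents
\noindent\textbf{AMS subject classifications:} 60G52, 62G20, 62F15, 44A12.

\section{Introduction}

In many inverse problems even noiseless data do not determine the unknown. The standard example is sparse-angle tomography, where an infinite-dimensional space of smooth images is invisible to any given finite set of projections \cite{SSW}. In the Bayesian approach the prior has to supply the missing information, and this is a main reason for designing edge-preserving priors.

It is natural to ask whether such a prior can supply all of it. The likelihood is constant along the kernel of the forward map, so one expects some uncertainty to remain however small the noise is. We show that for stable sheets and piecewise constant unknowns with axis-parallel edges, three generic projections remove this uncertainty completely.

\subsection{Related work}

Lassas and Siltanen \cite{LS} showed that the total variation prior loses its edge-preserving character under mesh refinement. This led to Besov priors \cite{LSS}, to stable and infinitely divisible priors \cite{Hos,Sul}, and to the Cauchy priors which Markkanen et al.\ \cite{MRHL} applied to tomography. Chada, Lasanen and Roininen \cite{CLR} proved well-posedness and convergence of discretizations for $\alpha$-stable sheet priors. They motivated these priors by problems in which the measurements do not fully determine the unknown, and they proposed contraction rates as an open direction. Numerical methods were developed further in \cite{SSCR}.

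Contraction rates in inverse problems are known for Gaussian priors \cite{KVZ}, for classes of non-conjugate priors \cite{KS,Ray} and for Laplace priors \cite{AW}. Heavy-tailed series priors are treated in \cite{AC,ACE}. These results concern identifiable problems, and they use a diagonal structure or a stability estimate. Rank-deficient problems in finite dimensions are studied in \cite{Boc}, with a prior that concentrates as the noise vanishes. We know of no earlier contraction theorem for a fixed stable prior and a non-injective forward map. The usual testing method discards events of exponentially small prior probability. Here the prior produces large and nearly invisible artefacts with polynomially small probability, so a finer tool is needed.

The closest deterministic result is due to Dossal, Duval and Poon \cite{DDP}. They recover finitely many point sources in the plane from three random directions by total variation minimization. Our general position condition extends their observation that three generic families of lines meet only at the sources. A draw from our posterior, however, has a dense set of jumps, and the main task is to control these.

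\subsection{Our contribution}

Let $U$ be a symmetric $\alpha$-stable sheet on $[0,1]^2$. We observe $m$ projections of an unknown $u_0$, in directions not parallel to the axes, with white noise of level $n^{-1/2}$. Neither the directions nor the prior depend on $n$. Set
\begin{equation}\label{eq:scales}
\delta=n^{-1/(2+3\alpha)},\qquad r=\delta^\alpha,\qquad \gamma=\frac{2-\alpha}{4+6\alpha},
\end{equation}
so that $n\delta^2r^3=1$ and $n^{-\gamma}=\delta^{1-\alpha/2}$.

\begin{itemize}
\item[(i)] Let $u_0$ be a step function with finitely many corners, as in \eqref{eq:step}, and let three of the directions be in general position for it. Then the posterior contracts in $L^1$ at the rate $n^{-\gamma+\eps}$ for every $\eps>0$. A posterior draw has one jump at each corner of $u_0$ and no other large jumps (Theorem~\ref{thm:main}). Almost every triple of directions qualifies, whatever the number of corners.
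\item[(ii)] The exponent $\gamma$ cannot be improved (Theorem~\ref{thm:lower}). For the Cauchy sheet it equals $1/10$. Three directions cannot be replaced by two, and the stable sheet cannot be replaced by the Brownian sheet or by the usual Laplace or stable series priors (Proposition~\ref{prop:no}).
\item[(iii)] For an arbitrary bounded linear forward map, the jump intensities of all orders under the noise-averaged posterior are bounded by those of the prior, up to a ratio of two normalizing constants (Theorem~\ref{thm:dom}). This lets us discard events of polynomially small prior probability.
\end{itemize}

The exponent has a simple interpretation. One projection resolves jumps larger than $\delta$ in windows of width $r$. The prior puts about one such jump in each window, so much larger jumps rarely cancel each other in several projections. The jumps below $\delta$ remain undetermined, and their total variance is of order $\delta^{2-\alpha}$.

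\subsubsection{Outline.}
Section~\ref{sec:back} describes the projections, the general position condition and the posterior. Section~\ref{sec:sheets} proves the comparison theorem. In Section~\ref{sec:post} we estimate the normalizing constant and prove the upper and lower bounds. Section~\ref{sec:concl} lists some remaining questions.

\section{Background material}\label{sec:back}

\subsection{Notation and preliminaries}

Let $D=[0,1]^2$ and $\one=(1,1)$. For $x=(x_1,x_2)$ put $x^0=x$, $x^1=(x_1,1)$ and $x^2=(1,x_2)$, and let $f_x$ be the indicator of $[x_1,1]\times[x_2,1]$. A \emph{step function} with \emph{corners} $z_1,\dots,z_k$ is a function
\begin{equation}\label{eq:step}
u_0=\sum_{j=1}^k b_jf_{z_j},\qquad b_j\ne0,\quad z_j\in(0,1)^2\text{ distinct}.
\end{equation}
Every finite linear combination of indicators of closed axis-parallel rectangles in $(0,1)^2$ has this form almost everywhere. We write $\ell=\log n$. Constants $c,C>0$ may depend on all fixed quantities, including $u_0$, but not on $n$. We use the following standard results.

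\begin{itemize}
\item[\textbf{T1.}] Marginals of log-concave functions are log-concave \cite{Pre}.
\item[\textbf{T2.}] (Mecke formula \cite[Chapter 4]{LP}.) If $\eta$ is a Poisson process with intensity $\nu$ and $X\ge0$, then $\E\sum_pX(p,\eta)=\int\E X(p,\eta\cup p)\,\nu^K(dp)$. The sum is over $K$-tuples of distinct points of $\eta$.
\item[\textbf{T3.}] Let a point process have a positive density $\pi$ with respect to a Poisson process of finite intensity $\nu$, with $\pi(S\cup\{x\})\ge c\,\pi(S)$ for all $S,x$. Then it stochastically dominates the Poisson process of intensity $c\nu$ \cite{GK}.
\item[\textbf{T4.}] Let $Y_1,\dots,Y_N$ be i.i.d.\ vectors in a separable Hilbert space with $\|Y_1\|^2\le M$ and $\|\E\, Y_1\otimes Y_1\|\le1$. For $0<s\le1$, the operator norm of $N^{-1}\sum_w Y_w\otimes Y_w-\E\, Y_1\otimes Y_1$ exceeds $s$ with probability at most $CN^2e^{-cNs^2/M}$. This is the dimension-free form of Rudelson's inequality \cite{Oli}.
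\end{itemize}

\subsection{X-ray projections}

Fix pairwise non-parallel unit vectors $\theta_i=(\theta_{i1},\theta_{i2})$, $1\le i\le m$, with $\theta_{i1}\theta_{i2}\ne0$. Let $R_iu(s)$ be the integral of $u$ over $\{x\in D:\theta_i\cdot x=s\}$. The forward map is
\[
A=(R_1,\dots,R_m):L^2(D)\to H:=L^2(-2,2)^m .
\]
Its kernel contains $\prod_i(\theta_i^\perp\cdot\nabla)\varphi$ for every $\varphi\in C_c^\infty((0,1)^2)$.

We call $\theta_i\cdot x^e$, $e=0,1,2$, the \emph{knots} of $x$ in projection $i$, and $\theta_i\cdot x$ its \emph{main knot}. For $\varphi:\R\to\R$ put
\[
\Delta_i\varphi(x)=\varphi(\theta_i\cdot x)-\varphi(\theta_i\cdot x^1)-\varphi(\theta_i\cdot x^2)+\varphi(\theta_i\cdot\one).
\]
Integration over a rectangle gives, for $\zeta\in H$ and $\varphi_i''=\zeta_i$,
\begin{equation}\label{eq:F}
F_\zeta(x):=\langle Af_x,\zeta\rangle=\sum_{i=1}^m\frac{\Delta_i\varphi_i(x)}{\theta_{i1}\theta_{i2}},\qquad \|F_\zeta\|_{C^{1,1/2}(D)}\le C\|\zeta\|.
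\end{equation}
Let $\omega_1,\dots,\omega_{m+2}$ be the vectors $\theta_i^\perp$ and the two coordinate vectors. Then $F_\zeta$ is a sum of $m+2$ functions, the $d$-th of which is constant in the direction $\omega_d$.

For $i\le3$, $j\le k$ and $e\in\{0,1,2\}$ consider the $9k$ lines
\[
L_{ij}^e=\{x:\theta_i\cdot x^e=\theta_i\cdot z_j\}.
\]
A point of $D$ lying on three of them is a \emph{triple point}. Every corner is a triple point.

\begin{defn}
The directions $\theta_1,\theta_2,\theta_3$ are in \emph{general position} for $u_0$ if the following conditions hold.
\begin{itemize}
\item[\textbf{GP1.}] The $9k$ lines are distinct, and $\theta_i\cdot z_j\neq\theta_i\cdot\one$ for all $i\le3$ and $j\le k$.
\item[\textbf{GP2.}] No point of $D$ lies on more than three of the lines.
\item[\textbf{GP3.}] For each triple point $y$ which is not a corner, there is $i\le3$ such that $\theta_i\cdot y\ne\theta_i\cdot\one$, and $\theta_i\cdot y\ne\theta_i\cdot\tilde y^e$ whenever $\tilde y$ is a triple point and $(\tilde y,e)\ne(y,0)$.
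\end{itemize}
\end{defn}

\begin{lem}\label{lem:gp}
Let $\mathbb K$ be the field generated by the coordinates of the corners. If the slopes $\lambda_i=\theta_{i2}/\theta_{i1}$, $i\le3$, are algebraically independent over $\mathbb K$, then GP1--GP3 hold. In particular they hold for almost every triple of directions.
\end{lem}

\begin{proof}
For $z_j=(p,q)$, the lines $L^0_{ij},L^1_{ij},L^2_{ij}$ are
\begin{equation}\label{eq:lines}
x_1+\lambda_ix_2=p+\lambda_iq,\qquad x_1=p-\lambda_i(1-q),\qquad x_2=q-(1-p)/\lambda_i .
\end{equation}
Since $p,q\ne1$, GP1 follows. Let $\mathbb K_i$ be generated by $\mathbb K$ and the two slopes other than $\lambda_i$. The map $x\mapsto\theta_i\cdot x$ is injective on $\mathbb K_i^2$. Hence a point of $\mathbb K_i^2$ lies on $L^e_{ij}$ only if $e=0$ and the point is $z_j$. In particular, a corner lies on exactly three lines.

Let $y$ be any other triple point. The intersection of two lines with first indices different from $i$ belongs to $\mathbb K_i^2$. It follows that all lines through $y$ have the same first index, say $1$. There is at most one such line for each $e$, which gives GP2. Moreover $y\in\mathbb K(\lambda_1)^2$, and by \eqref{eq:lines} neither coordinate of $y$ equals $1$.

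We check GP3 with $i=2$. Injectivity on $\mathbb K_2^2$ deals with $\one$ and with all triple points $\tilde y\in\mathbb K_2^2$. The remaining triple points lie in $\mathbb K(\lambda_2)^2$. By \eqref{eq:lines}, $y_1+\lambda_2y_2$ is a nonconstant Laurent polynomial in $\lambda_1$, so it is not in $\mathbb K(\lambda_2)$. The last claim holds because $\mathbb K$ is countable.
\end{proof}

Thus one triple with algebraically independent slopes is in general position for all step functions with rational corners. These include all pixel images that vanish near $\partial D$, at every resolution.

\subsection{Bayesian inverse problems}

Put $B=\sqrt n\,A$. We observe
\[
Y=Bu_0+W,
\]
where $W$ is white noise on $H$. We take a jointly measurable version of $W(h)$. Formula \eqref{eq:F}, with independent integrated Brownian motions $\varphi_i$, gives a continuous version of $x\mapsto W(Af_x)$. We write $\E$ for expectation under the prior $\mu$, and $\E_W$, $P_W$ for the noise. With $\cL(h)=\exp(W(h)-\|h\|^2/2)$, the posterior is
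\[
\mu^Y(E)=Z^{-1}\,\E\big[1_E\,\cL(B(U-u_0))\big],\qquad Z=\E\,\cL(B(U-u_0)).
\]
It is \emph{consistent} at $u_0$ if the mass of every $L^1$-ball around $u_0$ tends to one in probability. There are two elementary obstructions.

\begin{prop}\label{prop:no}
\begin{itemize}
\item[(i)] Suppose that $A\psi=0$, $\psi\ne0$, and $\mu(E+\psi)+\mu(E-\psi)\ge c\,\mu(E)$ for all Borel sets $E$. Then the posterior is not consistent at any $u_0$.
\item[(ii)] Let $m=2$. For any prior there is a step function at which the posterior is inconsistent for a set of pairs of directions of positive measure.
\end{itemize}
\end{prop}

\begin{proof}
(i) The likelihood is invariant under shifts by $\psi$, so $\mu^Y$ satisfies the same inequality. An open ball of radius $\|\psi\|_1/2$ is disjoint from its two translates, so its mass is at most $1/(1+c)$.

(ii) This is the classical switching construction. Let $u_{y,y'}$ be the sum of the indicators of two squares of side $1/4$, with centres $y,y'$ near the centre of $D$. Exchange $\theta_2\cdot y$ and $\theta_2\cdot y'$, and keep $\theta_1\cdot y$ and $\theta_1\cdot y'$. This volume-preserving involution preserves $Au_{y,y'}$ and changes $u_{y,y'}$ for almost all $(y,y')$. So for each pair of directions, consistency fails on a set of $(y,y')$ of positive measure. Fubini's theorem gives the claim.
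\end{proof}

By the Cameron--Martin formula, (i) applies to every centred Gaussian prior whose Cameron--Martin space contains $C_c^\infty((0,1)^2)$, such as the Brownian sheet. It also applies to series $\sum_j\gamma_j\xi_j\phi_j$ with $\gamma_j>0$ and i.i.d.\ Laplace or symmetric non-Gaussian stable $\xi_j$, whose log-densities are Lipschitz. Here one needs a nonzero $\psi=\sum_j\psi_j\phi_j$ in the kernel with $\sum_j|\psi_j|/\gamma_j<\infty$, which exists for sufficiently regular wavelets and polynomial weights.

\section{$\alpha$-stable sheets and their jumps}\label{sec:sheets}

We use the conditionally Gaussian form of the LePage series \cite{ALL,ST}. Let $\eta=\{(\tau_w,a_w,V_w)\}$ be a Poisson process on $(0,\infty)\times\R\times D$ with intensity
\[
\nu(d\tau\,da\,dx)=c_\alpha\tau^{-1-\alpha}d\tau\;N(0,\tau^2)(da)\;dx,
\]
where $c_\alpha>0$ fixes the scale. The symmetric $\alpha$-stable sheet is
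\[
U=\sum_wa_wf_{V_w},
\]
and the series, ordered by decreasing $\tau_w$, converges almost surely in $L^2(D)$. We call the points of $\eta$ \emph{jumps}, and $|a_w|$ the \emph{size} of a jump. The pairs $(a_w,V_w)$ have intensity $c|a|^{-1-\alpha}da\,dx$. Given $S=\{(\tau_w,V_w)\}$, the sheet is Gaussian. We regard $\mu$ and $\mu^Y$ as laws of $\eta$.

In this section $B$ may be any bounded operator from $L^2(D)$ to a separable Hilbert space $H$, and $u_0$ any element of $L^2(D)$. Let $Z_0=\E\,\cL(BU)$ be the normalizing constant for the unknown $0$ with the same noise. Define a measure $Q$ on pairs $(\eta,W)$ by
\[
Q(X)=\E_W\E\big[X\,\cL(B(U-u_0))/Z_0\big]=\E_W\big[(Z/Z_0)\,\mu^Y(X)\big],\qquad X\ge0 .
\]
We need two lemmas.

\begin{lem}\label{lem:G}
The function $G(h)=\E_W[\cL(h)/Z_0]$ on $H$ is bounded, continuous, even and log-concave, and $\E\,G(BU)=1$.
\end{lem}

\begin{proof}
By the symmetry of $U$ we have $Z_0\ge\E e^{-\|BU\|^2/2}>0$. Since $h\mapsto\cL(h)$ is continuous into $L^1(P_W)$ and has mean one, $G$ is bounded and continuous. Fubini's theorem gives $\E\,G(BU)=1$.

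If $\dim H<\infty$, then $Z_0$ is an even log-convex function of $W$. The function $G$ is the convolution of $1/Z_0$ with the Gaussian density, so it is even, and log-concave by T1.

In general, let $P_d$ be finite-rank orthogonal projections increasing to the identity. The martingale $Z_0^{(d)}=\E\,\cL(P_dBU)$ converges almost surely to $Z_0$ and has the same lower bound. Hence $G$ is the pointwise limit of the even log-concave functions $\E_W[\cL(P_dh)/Z_0^{(d)}]=\E_W[\cL(h)/Z_0^{(d)}]$.
\end{proof}

The second lemma is a variant of Anderson's inequality \cite{And}.

\begin{lem}\label{lem:shift}
Let $a_w$ be independent, with densities $e^{-a^2/(2\sigma_w^2)}K_w(a)$, where each $K_w$ is even and log-concave. Let $h_w\in H$ and $g_w\in\R$ be such that $X=\sum a_wh_w$ and $\sum a_wg_w$ converge almost surely. Then for all $h\in H$,
\[
\E\big[e^{\sum a_wg_w}G(X+h)\big]\le e^{\frac12\sum\sigma_w^2g_w^2}\,\E\,G(X).
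\]
\end{lem}

\begin{proof}
For finite sums, completing the square shows that the left side equals $e^{\frac12\sum\sigma_w^2g_w^2}\,\Psi(h+\sum v_wh_w,v)$, where $v_w=\sigma_w^2g_w$ and
\[
\Psi(h,v)=\int G\Big(\sum a_wh_w+h\Big)\prod_wK_w(a_w+v_w)\,e^{-a_w^2/(2\sigma_w^2)}\,da .
\]
The function $\Psi$ is even, and log-concave by T1. It is therefore maximal at the origin, where it equals $\E\,G(X)$. For infinite sums, use Fatou's lemma on the left and bounded convergence on the right.
\end{proof}

\begin{thm}\label{thm:dom}
Let $t>0$ and let $g:D\to\R$ be measurable with $|g|\le1/t$. The following bounds hold, with $C$ depending only on the prior.
\begin{itemize}
\item[(i)] For every measurable set $\mathcal P$ of $K$-tuples, the $Q$-integral of the number of $K$-tuples of distinct jumps in $\mathcal P$ is at most $\nu^K(\mathcal P)$.
\item[(ii)] $Q\big(\exp(W(h)-\langle h,B(U-u_0)\rangle)\big)\le e^{\|h\|^2/2}$ for every $h\in H$.
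\item[(iii)] $Q\big(\exp\sum_{\tau_w\le t}a_wg(V_w)\big)\le\exp(Ct^{2-\alpha}\|g\|_2^2)$.
\item[(iv)] If $E_K$ is the event that exactly $K$ jumps have size above $t$, then
\[
Q\Big(1_{E_K}\exp\sum_{|a_w|\le t}a_wg(V_w)\Big)\le(Ct^{-\alpha})^K\exp(Ct^{2-\alpha}\|g\|_2^2).
\]
\end{itemize}
\end{thm}

\begin{proof}
If $X$ depends only on $\eta$, then $Q(X)=\E[X\,G(BU-Bu_0)]$. Lemma~\ref{lem:shift}, applied given $S$ with $g_w=0$, yields
\begin{equation}\label{eq:anderson}
\E\,G(BU+h)\le\E\,G(BU)=1\qquad\text{for all }h\in H.
\end{equation}
Adding finitely many jumps only shifts $BU$, so (i) follows from T2. The left side of (ii) equals $e^{\|h\|^2/2}\,\E\,G(BU-Bu_0+h)$, so (ii) also follows.

For $\phi\ge0$, expanding the product and applying (i) with $u_0=0$ gives
\[
\E\Big[\prod_w\big(1+\phi(\tau_w,V_w)\big)G(BU)\Big]\le\exp\int\phi\,d\nu .
\]
Since $t|g|\le1$, it follows that for every constant $C'$ there is $C$ with
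\begin{equation}\label{eq:var}
\E\Big[\exp\Big(C'\sum_w(\tau_w\wedge t)^2g(V_w)^2\Big)G(BU)\Big]\le\exp(Ct^{2-\alpha}\|g\|_2^2).
\end{equation}
Lemma~\ref{lem:shift}, applied given $S$, and \eqref{eq:var} prove (iii).

For (iv), T2 reduces the claim to a bound on $\E[1_{E_0}e^{\sum a_wg(V_w)}G(BU+h)]$ that is uniform in $h$. Condition on the pairs $(\tau_w\wedge2t,V_w)$ and on $E_0$. The $a_w$ remain independent. Those with $\tau_w\le2t$ are Gaussians truncated to $[-t,t]$. The others have a density on $[-t,t]$ proportional to
\[
\pi(a)=\int_{2t}^\infty\tau^{-2-\alpha}e^{-a^2/(2\tau^2)}\,d\tau .
\]
Write $[\,\cdot\,]_a$ for the average over $\tau$ with this integrand as weight. For $|a|\le t$,
\[
(-\log\pi)''(a)\ge[\tau^{-2}]_a-a^2[\tau^{-4}]_a\ge\tfrac34[\tau^{-2}]_a\ge ct^{-2}.
\]
So Lemma~\ref{lem:shift} applies with $\sigma_w\le C(\tau_w\wedge t)$. After applying it we drop the indicator of $E_0$ and use \eqref{eq:var}.
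\end{proof}

\section{Posterior analysis}\label{sec:post}

We return to tomography, with $B=\sqrt nA$, a step function $u_0$ and the scales \eqref{eq:scales}. To use Theorem~\ref{thm:dom} we need a sharp lower bound for $Z/Z_0$. We prove this first, and then turn to contraction.

\subsection{The normalizing constant}

The small jumps can compensate for a perturbation of a corner of $u_0$. The following sampling inequality quantifies this. We write $D'\Subset D''$ if $D'$ lies in the interior of $D''$.

\begin{lem}\label{lem:sample}
Let $D'\Subset D''\subset D$ be closed squares concentric with $D$, let $0<\kappa<1$, and let $X_1,\dots,X_N$ be independent and uniform on $D''$. With probability tending to one as $N\to\infty$, all $\zeta\in H$ satisfy
\[
\sup_{D'}\big(F_\zeta^2+N^{-2}|\nabla F_\zeta|^2\big)\le C\Big(N^{-\kappa}\sum_{w=1}^NF_\zeta(X_w)^2+N^{3\kappa-3}\|\zeta\|^2\Big).
\]
\end{lem}

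\begin{proof}
Put $\rho=N^{\kappa-1}$ and $F=F_\zeta$. We first show that for fixed squares $E\Subset E'\subset D''$,
\begin{equation}\label{eq:nik}
\sup_EF^2\le C\rho^{-1}|\zeta|_*^2,\qquad\text{where }|\zeta|_*^2=\int_{E'}F^2+\rho^4\|\zeta\|^2 .
\end{equation}
Let $M_dF(x)$ be the mean of $F$ over the segment $x+[-b,b]\omega_d$, where $b>0$ is a small constant. The operators $M_d$ commute, and $\prod_{d=1}^{m+2}(I-M_d)F=0$ on $E$. So $F(x)$ is a signed sum of the terms $M_dF(x)$ and of terms with at least two factors $M_d$. The latter are integrals of $F$ against bounded densities supported in $E'$. By \eqref{eq:F}, $M_dF(x)$ differs by at most $C\rho^{3/2}\|\zeta\|$ from the mean of $F$ over $x+[-b,b]\omega_d+[-\rho,\rho]\omega_d^\perp$. The Cauchy--Schwarz inequality gives \eqref{eq:nik}.

Equip $H$ with the Hilbert norm $|\cdot|_*$ and apply T4 to the functionals $\zeta\mapsto|D''|^{1/2}1_E(X_w)F_\zeta(X_w)$, with $M=C/\rho$ and $s=N^{-\kappa/3}$. With probability tending to one, all $\zeta$ satisfy
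\[
\int_EF^2\le\frac1N\sum_wF(X_w)^2+N^{-\kappa/3}\Big(\int_{E'}F^2+\rho^4\|\zeta\|^2\Big).
\]
Iterate this at least $12/\kappa$ times along nested squares, starting from a square $E$ with $D'\Subset E\Subset D''$. Since $\int_DF^2\le C\|\zeta\|^2$ and $N^{-4}\le\rho^4$, we get
\[
\int_EF^2\le C\Big(\frac1N\sum_wF(X_w)^2+\rho^4\|\zeta\|^2\Big).
\]
Now \eqref{eq:nik} gives the claimed bound for $F^2$ on a neighbourhood of $D'$. The bound for the gradient follows from difference quotients with step $\rho\ge1/N$ and from \eqref{eq:F}.
\end{proof}

\begin{thm}\label{thm:Z}
For every $\eps>0$ we have $P_W(Z\ge n^{-\eps}\delta^{3k}r^{2k}Z_0)\to1$. Consequently, for any events $E_n$, possibly depending on $W$,
\begin{equation}\label{eq:transfer}
Q(E_n)=o(n^{-\eps}\delta^{3k}r^{2k})\quad\Longrightarrow\quad\mu^Y(E_n)\to0\text{ in probability}.
\end{equation}
\end{thm}

\begin{proof}
The implication follows from the first claim and the definition of $Q$. Let $\mu_0$ be the posterior with density $\cL(BU)/Z_0$, and put $\pi_S(h)=\E[\cL(BU+h)\mid S]$. Under $\mu_0$, the process $S$ has density $\pi_S(0)/Z_0$. Let $\Sigma_S=I+\sum_w\tau_w^2\,Bf_{V_w}\otimes Bf_{V_w}$. Gaussian integration gives
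\begin{equation}\label{eq:gauss}
\pi_S(h)=\pi_S(0)\exp\big(\Lambda_S(h)-\tfrac12\langle h,\Sigma_S^{-1}h\rangle\big),
\end{equation}
where $\Lambda_S(h)$ is the mean of $W(h)-\langle h,BU\rangle$ under $\mu_0$ given $S$. It is linear in $h$. Also,
\begin{equation}\label{eq:dual}
\langle Bu,\Sigma_S^{-1}Bu\rangle=\sup_{\zeta\ne0}\frac{\langle Au,\zeta\rangle^2}{\sum_w\tau_w^2F_\zeta(V_w)^2+\|\zeta\|^2/n}.
\end{equation}
By \eqref{eq:gauss} and Jensen's inequality,
\begin{equation}\label{eq:insert}
\pi_{S\cup\{(\tau,x)\}}(0)\ge\pi_S(0)\exp\big(-\tfrac12\tau^2\langle Bf_x,\Sigma_S^{-1}Bf_x\rangle\big).
\end{equation}

\emph{Step 1: small jumps are abundant under $\mu_0$.} Fix a small $\kappa>0$. Put $\beta_l=\delta n^{-2\kappa}r^{\kappa(L-l)/2}$ for $0\le l\le L$, where $L$ is the least integer with $\beta_0\le n^{-1/2}$. Then $L$ does not depend on $n$, and $\beta_0^{-\alpha}\le n$ if $\kappa$ is small. Choose concentric squares $D_L\Subset\dots\Subset D_0\Subset D_{-1}=D$ with all corners in the interior of $D_L$. \emph{Level $l$} consists of the points of $S$ in $[\beta_l,2\beta_l]\times D_{l-1}$. The levels are disjoint for large $n$. Let $\mathcal B_l$ be the event that, for all $\zeta$,
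\[
\sup_{D_l}\big(F_\zeta^2+\beta_l^{2\alpha}|\nabla F_\zeta|^2\big)\le C_l\,r^\kappa\beta_l^{-2}\Big(\sum_{w\text{ in level }l}\tau_w^2F_\zeta(V_w)^2+\frac{\|\zeta\|^2}n\Big).
\]
It is increasing and depends only on level $l$. We show by induction that $\mu_0(\mathcal B_l)\to1$, uniformly in $W$, for suitable constants $C_l$.

On $\mathcal B_{l-1}$, \eqref{eq:dual} gives $\langle Bf_x,\Sigma_S^{-1}Bf_x\rangle\le C\beta_l^{-2}$ for $x\in D_{l-1}$, whatever level $l$ contains. For $l=0$ the same bound follows from $\|Bf_x\|^2\le Cn$. Condition on all points outside level $l$. By \eqref{eq:insert} and T3, level $l$ then dominates a Poisson process whose intensity is a constant times that of the prior. With probability tending to one, this process contains $N=\lfloor c\beta_l^{-\alpha}\rfloor$ independent uniform locations in $D_{l-1}$. We have $N^{-\kappa}\le Cr^\kappa$ and
\[
nN^{3\kappa-3}\le Cn^{3\kappa}\beta_l^{-2}(\beta_l/\delta)^{2+3\alpha}\le Cn^{-\kappa}\beta_l^{-2}\le Cr^\kappa\beta_l^{-2}.
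\]
Lemma~\ref{lem:sample} completes the induction.

\emph{Step 2: inserting the corners.} Let $\beta=\beta_L$, and let $\mathcal K$ be the set of $k$-tuples $p$ of jumps whose $j$-th member satisfies
\[
1\le\tau\le2,\qquad|a-b_j|\le\beta,\qquad|V-z_j|_\infty\le\beta^{1+\alpha}.
\]
Let $u_p$ be the sum of the functions $af_V$ over $p$, and let $h_p=B(u_p-u_0)$. On $\mathcal B_L$, \eqref{eq:dual} gives $\langle h_p,\Sigma_S^{-1}h_p\rangle\le C$. Let $\bar h$ be the mean of $h_p$ under the uniform distribution on $\mathcal K$. The first order terms cancel, so by \eqref{eq:F},
\[
\|\bar h\|\le C\sqrt n\,\beta^{3(1+\alpha)/2}\le C\delta^{1/2}.
\]

Let $\mathcal N$ be the number of jumps with $\tau_w\ge1$. By Theorem~\ref{thm:dom}(i) and (ii) for the unknown $0$, both $\E_W\mu_0(\mathcal N)$ and $\E_W\mu_0(|\Lambda_S(\bar h)|)$ are bounded. Hence the event
\[
\mathcal C=\mathcal B_L\cap\{\mathcal N\le\ell\}\cap\{|\Lambda_S(\bar h)|\le\log\ell\}
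\]
satisfies $\mu_0(\mathcal C)\to1$ in probability. A configuration with $\mathcal N\le\ell+k$ contains at most $(\ell+k)^k$ tuples from $\mathcal K$. The density of $\nu^k$ is bounded below on $\mathcal K$. Therefore T2, \eqref{eq:gauss} and Jensen's inequality give
\[
(\ell+k)^kZ\ge\int_{\mathcal K}\E\big[1_{\{\mathcal N\le\ell\}}\pi_S(h_p)\big]\,\nu^k(dp)\ge c\,\ell^{-1}\beta^{(3+2\alpha)k}\mu_0(\mathcal C)\,Z_0 .
\]
Since $\beta^{3+2\alpha}\ge n^{-14\kappa}\delta^3r^2$, the claim follows for small $\kappa$.
\end{proof}

\subsection{$L^p$-contraction}

Call a sequence of events \emph{typical} if its posterior mass tends to one in probability. Since $\delta^3r^2\ge n^{-3/2}$, by \eqref{eq:transfer} it suffices that the complement has $Q$-measure $O(n^{-2k-1})$.

Fix a small $\eps>0$, and put $t=\delta n^\eps$ and $T=t\ell^2$. A jump is \emph{marked} if $\tau_w>t$. The marked jumps in a strip of width $O(r)$ have $\nu$-measure $O(t^{-\alpha}r)=O(n^{-\alpha\eps})$. Let $\chi_0:\R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\chi_1(s)=s\chi_0(s)$, and
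\[
\mathcal S_i=\{\theta_i\cdot z_j:j\le k\}\cup\big(r\mathbb Z\cap[-\tfrac32,\tfrac32]\big).
\]

\begin{lem}\label{lem:local}
There is an integer $q$, independent of $n$, for which the following properties are typical, simultaneously for all $i\le3$ and $s\in\mathcal S_i$.
\begin{itemize}
\item[(a)] Every jump of size above $t\ell$ is marked.
\item[(b)] At most $q$ marked jumps have a knot in projection $i$ within distance $r$ of $s$.
\item[(c)] Let $|s-\theta_i\cdot\one|>r$, $\chi\in\{\chi_0,\chi_1\}$ and $\rho=2^{-l}r$ with $0\le l\le27k^2q$. Then $g=\Delta_i[\chi((\cdot-s)/\rho)]$ satisfies
\[
\Big|\sum_{w\text{ marked}}a_wg(V_w)-\sum_jb_jg(z_j)\Big|\le T .
\]
\end{itemize}
\end{lem}

\begin{proof}
By Theorem~\ref{thm:dom}(i), property (a) fails with $Q$-measure at most $Ct^{-\alpha}e^{-\ell^2/2}$, and (b) fails with $Q$-measure at most $Cr^{-1}(Cn^{-\alpha\eps})^q$. We fix $q$ large.

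There are $O(1/r)$ functions $g$ in (c). For each of them let $h\in H$ have $i$-th component $\chi''((\cdot-s)/\rho)$ and all other components zero. By Theorem~\ref{thm:dom}(ii), the Gaussian tail of $W(h)$ and a union bound, it is typical that $|\langle h,B(U-u_0)\rangle|\le2\ell\|h\|$ for all these $h$. By \eqref{eq:F} this gives
\[
\Big|\sum_wa_wg(V_w)-\sum_jb_jg(z_j)\Big|\le C\ell(n\rho^3)^{-1/2}\le C\ell\delta .
\]
Finally, $|g|\le3$ and $\|g\|_2^2\le Cr$. Theorem~\ref{thm:dom}(iii), applied to $\pm g/(3t)$, shows that the sum over unmarked jumps exceeds $T/2$ in modulus with $Q$-measure at most $Ce^{-\ell^2/6}$.
\end{proof}

Properties (b) and (c) imply the following \emph{cancellation rule}. Let $w$ be a marked jump with $|a_w|\ge2T$. Suppose that its main knot in projection $i$ is at distance more than $2r$ from $\theta_i\cdot\one$, from all knots of the corners, and from its own other two knots. Then another marked jump, of size at least $|a_w|/(4q)$, has a knot in projection $i$ within $2r$ of $\theta_i\cdot V_w$. We call such a jump a \emph{partner} of $w$. To see this, apply (c) with $\chi_0$, $\rho=r$ and the grid point nearest to $\theta_i\cdot V_w$. Then $g(V_w)=1$, $g(z_j)=0$ and $|g|\le2$.

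We can now prove the main result.

\begin{thm}\label{thm:main}
Let $0<\alpha<2$ and $m\ge3$. Let $u_0$ be a step function \eqref{eq:step} for which $\theta_1,\theta_2,\theta_3$ are in general position. For every $\eps_0>0$ and $1\le p<\infty$, the posterior mass of the following event tends to one in probability. The sheet $U$ has jumps $(\tilde a_j,\tilde V_j)$, $j\le k$, with
\[
|\tilde a_j-b_j|\le n^{\eps_0}\delta,\qquad|\tilde V_j-z_j|\le n^{\eps_0}\delta^{1+\alpha},
\]
all its other jumps have size at most $n^{\eps_0}\delta$, and
\[
\Big\|U-\sum_j\tilde a_jf_{\tilde V_j}\Big\|_p\le n^{-\gamma+\eps_0},\qquad\|U-u_0\|_1\le n^{-\gamma+\eps_0}.
\]
\end{thm}

\begin{proof}
Put $\eps_1=(3k+3)\eps/\alpha$ and $\eps_2=(3k+3)\eps_1/\alpha$, and let $t_1=\delta n^{\eps_1}$ and $t_2=\delta n^{\eps_2}$. Choose $\eps$ so small that $\eps_2<\eps_0$ and $t_2\to0$. Then $r\le n^{-\alpha\eps_1}$. We work on the event of Lemma~\ref{lem:local}, with $n$ large. In Steps 1 and 2 we exclude a behaviour by showing that it forces a tuple of jumps to lie in a set of small $\nu^K$-measure. Theorem~\ref{thm:dom}(i) and \eqref{eq:transfer} then apply.

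\emph{Step 1: the corners are found.} Assume $k\ge1$. Call the $3k$ pairs $(i,j)$ with $i\le3$ \emph{targets}. Let $\mathcal J$ be the set of marked jumps with $|\theta_i\cdot V_w^e-\theta_i\cdot z_j|\le r$ for some target and some $e$. By (b) we have $|\mathcal J|\le3kq$. So for one of the scales $\rho$ in (c), none of these distances lies in $(\rho/2,\rho)$. Let
\[
I_w^{ij}=\{e:|\theta_i\cdot V_w^e-\theta_i\cdot z_j|\le\rho/2\},
\]
and say that $w$ \emph{meets} $(i,j)$ if this set is nonempty. Put $\varsigma_0=1$, $\varsigma_1=\varsigma_2=-1$ and $c_w^{ij}=\sum_{e\in I_w^{ij}}\varsigma_e$. By GP1 and GP2, property (c) at $s=\theta_i\cdot z_j$ gives
\begin{align}
\Big|\sum_{w\in\mathcal J}c_w^{ij}a_w-b_j\Big|&\le T,\label{eq:m0}\\
\Big|\sum_{w\in\mathcal J}a_w\sum_{e\in I_w^{ij}}\varsigma_e\,\theta_i\cdot(V_w^e-z_j)\Big|&\le Tr.\label{eq:m1}
\end{align}

We note two geometric facts. First, a point of $D$ within $O(r)$ of two or more of the lines $L^e_{ij}$ is within $O(r)$ of a common point of these lines in $D$. By GP2 this involves at most three lines. Second, $I_w^{ij}\ne\{0,1,2\}$, by GP1 and the identity $x^1+x^2-x=\one$. Hence, if $c_w^{ij}\neq0$, the inner sum in \eqref{eq:m1} is a nonconstant affine function of $V_w$.

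We select jumps $w_1,w_2,\dots$ as follows. Take a target not met by the jumps selected so far, and call it the \emph{pivot}. By \eqref{eq:m0}, it is met by a jump with $c_w^{ij}\ne0$ and $|a_w|\ge\min_j|b_j|/(4q)$. Select this jump, and continue until all targets are met. Let $d_l\in\{1,2,3\}$ be the number of targets that $w_l$ is the first to meet. Then $\sum_ld_l=3k$.

There are boundedly many possibilities for $l$ in $\rho=2^{-l}r$, for $|\mathcal J|$, for the sets $I_w^{ij}$ and for the selection. Fix one of them. We bound the measure of the corresponding tuples by integrating over $w_1,w_2,\dots$ in this order, and then over the unselected jumps. The inequalities for the $d_l$ new targets of $w_l$ do not involve $w_1,\dots,w_{l-1}$. Given the later jumps, \eqref{eq:m0} for the pivot confines $a_{w_l}$ to an interval of length $O(T)$, on which the intensity is bounded. Given also $a_{w_l}$, the location of $w_l$ is confined as follows.
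\begin{itemize}
\item If $d_l=1$, it lies in a strip of width $O(r)$.
\item If $d_l=2$, it lies in a disc of radius $O(r)$ and, by \eqref{eq:m1} for the pivot, in a strip of width $O(Tr)$.
\item If $d_l=3$, it is near exactly one line for each of its three targets. Two of the inequalities \eqref{eq:m1} confine it to an area $O(T^2r^2)$.
\end{itemize}
So $w_l$ contributes a factor $O(T^{d_l}r^{\min(d_l,2)})$. Each unselected jump in $\mathcal J$ contributes $O(t^{-\alpha}r)=O(1)$. Since $\sum_l\min(d_l,2)\ge2k$, the measure is $O(T^{3k}r^{2k})$. We gain a further factor $O(n^{-\alpha\eps_1})$ in each of three cases.
\begin{itemize}
\item[(A)] Some $d_l$ is less than $3$. Then $\sum_l\min(d_l,2)\ge2k+1$, and we gain $O(r)$.
\item[(B)] All $d_l$ equal $3$, so that the selected jumps lie within $O(r)$ of $k$ distinct triple points, but one of these points is not a corner. By GP3 and the cancellation rule, the jump near that point has an unselected partner. The partner has size at least $c$ and lies in one of finitely many fixed strips of width $O(r)$. We add it to the tuple if it is not in $\mathcal J$. It contributes $O(r)$.
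\item[(C)] An unselected jump in $\mathcal J$ has size above $t_1$. It contributes $O(t_1^{-\alpha}r)=O(n^{-\alpha\eps_1})$.
\end{itemize}
Since $T^{3k}n^{-\alpha\eps_1}=o(n^{-\eps}\delta^{3k})$, it is typical that none of these cases occurs. Then there is one selected jump $(\tilde a_j,\tilde V_j)$ near each corner, and the rest of $\mathcal J$ has size at most $t_1$. Now \eqref{eq:m0} and \eqref{eq:m1} give
\begin{equation}\label{eq:corner}
|\tilde a_j-b_j|\le Ct_1,\qquad|\tilde V_j-z_j|\le Ct_1r .
\end{equation}

\emph{Step 2: there are no other large jumps.} Call a jump \emph{anchored} if, for $i=1$ or $i=2$, its main knot is within $3r$ of $\theta_i\cdot\one$, of a knot of a corner, or of one of its own other knots. Anchored jumps lie in a fixed set of area $O(r)$. A marked jump of size at least $2T$ which is not anchored has a partner in each of these two projections. By \eqref{eq:corner}, these partners are unselected.

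Fix an integer $K_0\ge2+1/(\alpha\eps_2)$, and suppose that an unselected jump has size above $t_2$. It is marked by (a). Starting from it, assign two partners to each non-anchored jump found. Stop when $K_0$ distinct jumps have been found, or when no new ones appear. All jumps found have size at least $(4q)^{-K_0}t_2\ge2T$, so the procedure is well defined, and each size contributes a factor $O(t_2^{-\alpha})$.

If $K_0$ jumps are found, then each one after the first has a knot within $2r$ of the main knot of an earlier one. Such tuples have measure
\[
O\big(t_2^{-\alpha}(t_2^{-\alpha}r)^{K_0-1}\big)=O(n^{-\alpha\eps_2}).
\]

Otherwise we obtain $K<K_0$ jumps, among which are both partners of each non-anchored one. In a uniformly random order, each partner precedes its jump with probability $1/2$. So there is an order in which the number of pairs (jump, projection) with a preceding partner is at least the number of non-anchored jumps. Given the earlier locations, a jump with preceding partners in $d\le2$ projections lies in a set of area $O(r^d)$, because $\theta_1$ and $\theta_2$ are not parallel. Counting also the anchored jumps, the locations contribute $O(r^K)$. The measure is $O((t_2^{-\alpha}r)^K)=O(n^{-\alpha\eps_2})$ again.

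Together with the $k$ jumps in \eqref{eq:corner}, we obtain tuples of measure
\[
O(t_1^{3k}r^{2k}n^{-\alpha\eps_2})=o(n^{-\eps}\delta^{3k}r^{2k}).
\]
It is therefore typical that only the $k$ selected jumps have size above $t_2$.

\emph{Step 3: the small jumps.} Let $U'=\sum_{|a_w|\le t_2}a_wf_{V_w}$ and $\lambda=t_2^{\alpha/2-1}$. Apply Theorem~\ref{thm:dom}(iv) with threshold $t_2$ to $g(x)=\pm\lambda f_x(y)$, and integrate over $y$. This gives
\[
Q\Big(1_{E_k}\int_De^{\lambda|U'(y)|}\,dy\Big)\le Cn^k .
\]
By Markov's inequality and Step 2, the bound $\int_De^{\lambda|U'|}\le n^{3k+1}$ is typical. Splitting $D$ according to whether $\lambda|U'|\le(6k+2)\ell$, we deduce that
\[
\|U'\|_p\le C\ell/\lambda\le C\ell\,n^{-\gamma+\eps_2}.
\]
Finally, $\|\sum_j\tilde a_jf_{\tilde V_j}-u_0\|_1\le Ct_1$ by \eqref{eq:corner}, and $\delta\le n^{-\gamma}$.
\end{proof}

\subsection{Exactness of the exponent}

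The lower bound does not need general position.

\begin{thm}\label{thm:lower}
Let $0<\alpha<2$ and $m\ge1$, and let $u_0$ be a step function. For every sequence $\sigma_n\to0$,
\[
\mu^Y\big(\|U-u_0\|_1\le\sigma_nn^{-\gamma}\big)\to0\quad\text{in probability}.
\]
\end{thm}

\begin{proof}
By symmetry and the form of the stable characteristic function,
\[
Z_0\ge\E e^{-\|BU\|^2/2}=\E_W\E\,e^{\mathrm iW(BU)}=\E_W\exp\Big(-c\int_D|W(Bf_x)|^\alpha dx\Big).
\]
On a bounded interval, an integrated Brownian motion stays in $[-s,s]$ with probability at least $\exp(-Cs^{-2/3})$ for small $s$ \cite{KSh}. Take $s=r^{3/2}$. By \eqref{eq:F}, the event $\sup_x|W(Bf_x)|\le C/\delta$ has probability at least $e^{-C/r}$. Hence $Z_0\ge e^{-C/r}$, and by Theorem~\ref{thm:Z} there is $C_1$ with $P_W(Z\ge e^{-C_1/r})\to1$. For events $E$ depending only on $\eta$ we have $\E_W[Z\mu^Y(E)]=\mu(E)$. So such events have vanishing posterior mass if their prior mass is $o(e^{-C_1/r})$.

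Let $\psi(x)=(m+1)(1-x_1)^m$ and $g(x)=\langle f_x,\psi\rangle=(1-x_1)^{m+1}(1-x_2)$. Under the posterior given $S$, the variable $\langle U,\psi\rangle$ is Gaussian. Its variance is the error of the best linear predictor,
\[
v_S=\inf_{\zeta\in H}\Big(\sum_w\tau_w^2\big(g(V_w)-F_\zeta(V_w)\big)^2+\frac{\|\zeta\|^2}n\Big).
\]
We claim that $v_S\ge c\delta^{2-\alpha}$ is typical. Since $r^{-4}/n=\delta^{2-\alpha}$, it suffices to consider $\|\zeta\|\le r^{-2}$.

Take the product of the difference operators with steps $b\omega_1,\dots,b\omega_{m+2}$, for a small constant $b>0$. It annihilates $F_\zeta$ and maps $g$ to a nonzero constant. So for every $x$ near the centre of $D$ we have $|g-F_\zeta|\ge2c_1$ at one of $2^{m+2}$ fixed translates of $x$. The set $\{|g-F_\zeta|\ge2c_1\}$ therefore has area at least $c_2$, where $c_1,c_2>0$ do not depend on $\zeta$.

The unit ball of $H^2(-2,2)$ has a uniform $s$-net with at most $\exp(Cs^{-1/2})$ elements \cite{BS}. By \eqref{eq:F}, the set $\{F_\zeta:\|\zeta\|\le r^{-2}\}$ contains a uniform $c_1$-net with at most $e^{C/r}$ elements. Let $\kappa>0$. For each $F$ in the net, the number of jumps with $\tau_w>\kappa\delta$ and $|g-F|(V_w)\ge2c_1$ is Poisson under the prior, with mean at least $c\kappa^{-\alpha}/r$. For a small constant $\kappa$, all these numbers are at least half their means, outside an event of prior mass $o(e^{-C_1/r})$. Then $v_S\ge c\delta^2/r=c\delta^{2-\alpha}$, as claimed.

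Since $|\langle U-u_0,\psi\rangle|\le(m+1)\|U-u_0\|_1$, the bound on the Gaussian density shows that the posterior mass in question is at most $C\sigma_n+o_{P_W}(1)$.
\end{proof}

For $\alpha\ge1/2$ we have $\delta^{(1+\alpha)/2}\le n^{-\gamma}$. In this range Theorems~\ref{thm:main} and~\ref{thm:lower} show that $\gamma$ is also the exact exponent in $L^2$.

\section{Conclusions}\label{sec:concl}

A fixed $\alpha$-stable sheet prior recovers any step function from three generic X-ray projections, with the exact $L^1$-exponent $(2-\alpha)/(4+6\alpha)$. The Brownian sheet recovers no image from finitely many projections. Several questions remain.

\begin{itemize}
\item Our results hold for each fixed step function, with constants that depend on it. We do not treat curved edges, a number of corners growing with $n$, or dimensions above two.
\item We do not know whether the factor $n^{\eps_0}$ in Theorem~\ref{thm:main} can be replaced by a power of $\log n$.
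\item Theorem~\ref{thm:dom} holds for every bounded linear forward map. It may therefore be useful for deconvolution and for tomography over a continuous range of angles.
\end{itemize}

\end{document}
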